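# A Finite-Capacity Conservation Law for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact posteriors, the area under the generalized extrinsic information transfer (GEXIT) curve of a diffusion model equals the data entropy on every memoryless noise path. With a limited denoiser the area is larger, by an amount that depends on the noise. We compute this amount when capacity is measured by access to parameters: each prediction follows one of $e^B$ routes and reads $w$ trained bits. Architecture, depth and computation are unrestricted.

For a random mixture of $N$ product distributions, the smallest excess area per token converges to a single-letter mutual information. It is evaluated at the noise level where a strong data-processing constant equals $\log(N/w)/B$. At each noise level, under a rank condition, random mixtures are also the hardest of all $N$-component mixtures.

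For memorized sequences, the excess under masking decays as a power of the number of routes, and no memoryless noise has a better exponent. Under uniform noise, and under Gaussian noise on binary embeddings, it decays only as an inverse logarithm. No result uses a complexity assumption.

## 1 Introduction

An autoregressive (AR) model splits the entropy of a sequence across its tokens, and a diffusion model splits it across noise levels. Aharoni and Pfister [1] made the second decomposition exact for general memoryless noise, using the GEXIT functions of coding theory [2]. Their conservation law says that an ideal denoiser has the same area on every noise path. Their trained denoisers do not. Masked, uniform and Gaussian noise give different areas, and the best choice changes with the data. They attribute the differences to finite capacity, about which the law is silent.

Other work locates obstructions to efficient denoising [3, 4], analyzes finite windows under masking [5], or counts calls to the denoiser [6]. It does not express the gap as a function of the channel and the capacity. We therefore ask:

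> **What replaces the conservation law when the denoiser is limited, and which property of the noise determines the gap?**

Consider data generated from one of $N$ stored templates. Suppose that a denoiser identifies the template below a noise level $\tau$ and knows only the letter frequencies above it. Write $C$ for a template letter, $X$ for the token it generates and $Y(\tau)$ for the noisy token. The two parts of the GEXIT curve then have total area
$$
H(X\mid C,Y(\tau))+I(X;Y(\tau))=H(X\mid C)+I(C;Y(\tau))
$$
per token. The gap is $I(C;Y(\tau))$, so the problem is to find $\tau$.

A denoiser that reads $w\ll N$ bits of its parameters must decide where to read, and must do so from the noisy input. It needs about $\log(N/w)$ nats of information about the template. An address of $B$ nats computed from the noisy input carries at most $sB$ such nats, where $s$ is the strong data-processing constant of the backward channel. This suggests that $\tau$ solves $s=\log(N/w)/B$. We prove that it does, even when the denoiser routes adaptively and stores the templates in an arbitrary encoded form.

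The paper has four main results.

- **A sharp obstruction.** Above the threshold, the whole computation on a stored template is indistinguishable from the computation on a fresh one (Theorem 3.1).
- **A finite-capacity conservation law.** On every admissible path, the optimal excess area for random templates is exactly $I(C;Y(\tau))$ (Theorem 3.2).
- **A worst-case GEXIT curve.** The same constant determines the minimax denoising loss over all datasets (Theorem 3.3).
- **A comparison of noises.** Masking has the optimal scaling exponent, and can be exponentially cheaper than uniform or Gaussian noise. At small budgets, uniform noise can beat it (Section 3.2).

## 2 Background: GEXIT and Capacity

### 2.1 Notation

Logarithms are natural, and $h$ is the binary entropy function. Tokens lie in an alphabet $\mathcal X$ of size $q\ge2$. For a distribution $\mu$ and a channel $W$, we write $\mu W$ for the output law and $I(\mu,W)$ for the mutual information.

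An *admissible path* is a family of channels $W_t$, $t\in(0,1)$, that is degraded as $t$ grows and satisfies Convention (C1) of Appendix A. It runs from clean data to pure noise. The observation $Y=Y(t)$ is obtained by applying $W_t$ independently to each token of $X\in\mathcal X^n$.

### 2.2 GEXIT Background

Following [1], a denoiser supplies an extrinsic prior $\nu_i$ for each token. This is a full-support distribution on $\mathcal X$ that does not depend on $Y_i$. Tilting it by the channel gives the marginal posterior. The mismatched GEXIT derivative of [1, Theorem 3.1] is then $\mathbb E\,\ell_t(X_i,\nu_i)$, where
$$
\ell_t(x,\nu)=-\frac{\partial}{\partial t}D\big(W_t(\cdot\mid x)\,\big\|\,\nu W_t\big)\ge0 .
$$
For masking, $\ell_t(x,\nu)=-\log\nu(x)$. The area and the Bayes risk are
$$
\mathrm{Area}=\int_0^1\sum_{i=1}^n\mathbb E\,\ell_t(X_i,\nu_i)\,dt,
\qquad
G_t(\mu)=\inf_\nu\sum_x\mu(x)\ell_t(x,\nu).
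$$
We use the conservation law in the following single-letter form.

**Lemma 2.1.** The function $G_t$ is continuous. For every $\mu$, every full-support $\nu$ and every $\tau\in[0,1]$,
$$
\int_\tau^1G_t(\mu)\,dt=I(\mu,W_\tau),
\qquad
\int_0^1\Big[\sum_x\mu(x)\ell_t(x,\nu)-G_t(\mu)\Big]dt=D(\mu\|\nu).
$$
Here $W_0$ is noiseless and $W_1$ is uninformative.

### 2.3 Sources and Capacity

Fix a finite alphabet $\mathcal C$ and a channel $K$ from $\mathcal C$ to $\mathcal X$, with rows $K_c$. A *dataset* is a list of templates $c^1,\dots,c^N\in\mathcal C^n$. Its source draws $J$ uniformly from $\{1,\dots,N\}$, sets $C=c^J$, and draws $X_i\sim K_{C_i}$ independently. When $K$ is the identity, the source is the empirical distribution of the dataset. A *$\pi$-random dataset* has i.i.d. letters with law $\pi$. We write $V_t=KW_t$ for the channel from $C_i$ to $Y_i$.

**Definition 2.2 ($(w,B)$-denoiser).** A denoiser consists of a *front end*, fixed before the dataset is chosen, and a *memory*. To produce $\nu_i$ at level $t$, the front end sees $Y$ and queries the memory adaptively.

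1. Each answer is an arbitrary function of the dataset and the queries so far.
2. For each $(i,t)$, the sequence of queries, called the *route*, lies in a fixed set of size at most $e^B$.
3. The answers along each route have fixed lengths, totaling at most $w$ bits.
4. The output $\nu_i$ is a function of $Y$ and the answers. For every dataset, it does not depend on $Y_i$.

Both parts may use unlimited computation and a shared random seed.

A network that makes $T$ adaptive lookups in a table of $S$ records has $B\le T\log S$. A model that selects one of $M$ experts has $B=\log M$, and $w$ counts the expert together with the shared and router weights that are read. The definition also covers a retrieval system, or a dense network of any size, behind an interface of $B$ nats.

The *excess curve* of a denoiser is
$$
\mathrm{Ex}(t)=\frac1n\sum_{i=1}^n\mathbb E\big[\ell_t(X_i,\nu_i)-G_t(K_{C_i})\big].
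$$
It is nonnegative, because $X_i$ is independent of $\nu_i$ given $C$. Lemma 2.1 and the bounds $0\le H(X)-H(X\mid C)\le\log N$ give
$$
\frac{\mathrm{Area}-H(X)}n=\int_0^1\mathrm{Ex}(t)\,dt+O\Big(\frac{\log N}n\Big).\tag{1}
$$

## 3 Finite-Capacity Cross-Entropy

We first state the general law and then evaluate it for standard noises. Proofs are in Appendix A.

### 3.1 Finite-Capacity GEXIT Formula

Two single-letter quantities appear. The first is the cost of knowing only the law $\pi$ of a template letter:
$$
\Gamma_t(\pi)=G_t(\pi K)-\sum_c\pi(c)G_t(K_c).
$$
By Lemma 2.1,
$$
\int_\tau^1\Gamma_t(\pi)\,dt=I(\pi,V_\tau).\tag{2}
$$

The second is the strong data-processing constant of the backward channel. Let $P_{CY}$ be the joint law of an input $C\sim\pi$ and its output through $V$. For another output law $Q_Y$, put $Q_C=\int P_{C\mid Y=y}\,Q_Y(dy)$, and define
$$
s(\pi,V)=\sup_{0<D(Q_Y\|P_Y)<\infty}\frac{D(Q_C\|\pi)}{D(Q_Y\|P_Y)}\in[0,1].
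$$
Empty suprema are zero. By data processing, $s(\pi,V_t)$ is nonincreasing in $t$.

**Theorem 3.1 (Stored templates look fresh).** Take a $\pi$-random dataset, where $\pi$ has smallest entry $\pi_{\min}>0$. Fix $t$, $i$ and a $(w,B)$-denoiser, and put $s=s(\pi,V_t)$. Let $P$ be the joint law of $C$, $X$, $Y$, the seed, the route and the answers. Let $P_0$ be their law when $C$ is instead drawn from $\pi^{\otimes n}$ independently of the dataset.

For $p\ge2$, put $\kappa_p=\frac p{p-1}\pi_{\min}^{-1/(p-1)}$. If $\kappa_ps\le p$, then
$$
\mathrm{TV}(P,P_0)\le\frac1N+\left(\frac{2(w+B+\log N)\,e^{\kappa_psB}}N\right)^{1/p}.
$$

The bound does not involve $n$ or the number of queries. Since $\kappa_p\to1$, it says that $M=e^B$ routes multiply the number of recognizable templates by at most about $M^s$.

The next two theorems concern long sequences and large datasets:
$$
N\to\infty,\qquad\log n=o(\log N),\qquad\log N=o(n),\qquad w=N^\omega,\qquad B=\beta\log N,\tag{3}
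$$
with $\omega\in(0,1)$ and $\beta>0$ fixed. Capacity enters only through
$$
\theta=\frac{\log(N/w)}B=\frac{1-\omega}\beta .
$$

**Theorem 3.2 (Finite-capacity conservation law).** Fix an admissible path, a channel $K$ and a full-support law $\pi$. Put
$$
\tau=\sup\{t:s(\pi,V_t)>\theta\},\qquad\Delta(\theta)=I(\pi,V_\tau).
$$
Assume that $s(\pi,V_t)<\theta$ for all $t>\tau$, which excludes at most countably many $\theta$. Then, for $\pi$-random datasets in regime (3),
$$
\inf_{(w,B)\text{-denoisers}}\frac1n\,\mathbb E\big[\mathrm{Area}-H(X)\big]\longrightarrow\Delta(\theta).
$$
Here $H(X)$ is the entropy of the source for the given dataset. Denoisers that make a single query approach the infimum.

An arbitrary dataset may have clusters at many scales and different statistics at different positions. None of this structure makes denoising harder than it is for the worst choice of $\pi$.

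**Theorem 3.3 (Worst-case GEXIT curve).** Fix $t$, and assume that the rows of $V_t$ are linearly independent. In regime (3), every limit point of
$$
\inf_{(w,B)\text{-denoisers}}\ \sup_{\text{datasets}}\ \mathrm{Ex}(t)
$$
lies between
$$
\sup\{\Gamma_t(\pi):s(\pi,V_t)<\theta\}
\qquad\text{and}\qquad
\sup\{\Gamma_t(\pi):s(\pi,V_t)\le\theta\}.
$$
The two bounds agree for all but countably many $\theta$.

The rank condition holds for masked, uniform and Gaussian noise whenever the rows of $K$ are linearly independent.

### 3.2 Special Cases

Let $K$ be the identity, let $\pi$ be uniform, and let $\theta<1$. For the discrete channels, write $\lambda=1-t$. As a baseline, a left-to-right AR model sees its first $O(\log N)$ tokens without noise and can use them as the address. Its gap per token vanishes for every $\theta<1$.

**Masked diffusion.** Each token is revealed with probability $\lambda$.

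**Proposition 3.4 (Masking has the optimal exponent).** Every admissible path has $\Delta(\theta)\ge\frac1{25}\theta^2q^{-2-1/\theta}$. Masking has
$$
\Delta(\theta)\le q^{1-1/\theta}\log q,
$$
with equality at $q=2$ and $\theta=1/2$. Moreover, masking achieves area at most $2^{1-1/\theta}\log q+o(1)$ per token on every dataset.

**Uniform channel.** Each token is kept with probability $\lambda$ and is otherwise resampled uniformly.

**Proposition 3.5.** The uniform channel has $\theta\log q-\log2\le\Delta(\theta)\le\theta\log q$. For $q=2$,
$$
\Delta(\theta)=\log2-h\Big(\frac{1-\sqrt\theta}2\Big)\ge\frac\theta2 .
$$
For each fixed $q$, $\Delta(\theta)$ has order $\theta$ as $\theta\to0$.

**Gaussian diffusion.** Let $q=2^d$, and embed each token as a vector $f(x)\in\{\pm1\}^d$, as in [21]. The output at SNR $\rho$ is $\sqrt\rho\,f(x)+Z$, with $Z$ standard Gaussian.

**Proposition 3.6.** There is an absolute constant $c>0$ such that $c\,\theta\log q\le\Delta(\theta)\le\theta\log q$.

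**Comparison.** In terms of the number of routes $M=e^B$, for fixed $q$ and $\theta\to0$,
$$
\Delta_{\rm masked}=M^{-(1+o(1))\log q/\log(N/w)},
\qquad
\Delta_{\rm uniform},\ \Delta_{\rm Gaussian}\asymp\frac{\log(N/w)}{\log M}.
$$
At fixed $\theta$, the masked gap vanishes as the vocabulary grows, while the other two grow like $\log q$. Masking is nevertheless not always best. For $q=2$, the gaps in bits per token are:

| $\theta$ | $1/2$ | $1/4$ | $1/8$ | $1/16$ |
|---|---|---|---|---|
| Masked | $0.5$ | $\le0.125$ | $\le0.008$ | $\le0.00004$ |
| Uniform | $0.399$ | $0.189$ | $0.092$ | $0.046$ |

Since Theorem 3.1 is nonasymptotic, it also separates the noises on datasets of polynomial size.

**Proposition 3.7 (Exponential separation).** Let $q=2$, $N=n^3$ and $w=n^2$, with $n$ large.

1. A masked denoiser with $B=O(\log^2n)$ has total area $O(\log^3n)$ on every dataset.
2. Under uniform or Gaussian noise, every denoiser with $\log n\le B\le n$ has expected total area $\Omega(n\log n/B)$ on a uniformly random dataset.

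The masked denoiser makes $O(\log n)$ lookups in a table of $n^{O(\log n)}$ records. With that many lookups, uniform or Gaussian noise needs $e^{\Omega(\sqrt n)}$ records even to reach area $\sqrt n$.

## 4 Implementation

This section describes the denoisers that attain Theorems 3.2 and 3.3. In both, one route serves all tokens.

### 4.1 One Lookup for Random Data

The front end compresses $O(\log N)$ noisy tokens with a quantizer that keeps more than $\theta$ nats about the template per nat of output. The compressed word is the address. The record at that address lists the templates most compatible with it. The front end chooses among them by maximum likelihood on fresh coordinates.

### 4.2 Posterior-Driven Routing for Arbitrary Data

A fixed quantizer can fail on clustered data, because a whole cluster may share an address. We therefore let the memory choose the quantizer in rounds, using the marginal posteriors given the route so far.

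If most marginals already predict well, the memory returns them. Otherwise many of them have $s>\theta$, and the memory requests a quantized block from those positions. Correlations within the block could waste the message. However, correlations also move the other marginals, and the total squared movement of the marginals is bounded. Almost every round therefore makes as much progress as it would on random data.

## 5 Limitations

Our capacity measure concerns access to trained parameters. It gives no obstruction for a dense network that reads a full description of the data in each pass. The implied bound on table size is tight for one lookup, but we do not claim that it is tight for many lookups.

Theorem 3.3 is pointwise in $t$. The hardest dataset may change along the path, so the integral of that curve need not be the minimax area. The matching upper bounds require $\log N=o(n)$, and Proposition 3.6 treats one embedding. We report no experiments, and we do not claim that this mechanism causes the particular gaps measured in [1].

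## 6 Related Work

The area and the extrinsic parameterization come from [1, 2]. Ghio et al. [3] compare noise processes through predicted algorithmic thresholds, and Montanari and Vu [4] derive failures from conjectured information–computation gaps. Huang, Li and Montanari [5] characterize finite-window masked diffusion for a class of sparse graphical models. Chen and Wang [6] count denoiser calls and find that masking can need more of them than uniform or Gaussian noise. Proposition 3.7 gives the opposite ordering for the cost of one call. The closest diffusion result is by Hunt, Kamb and Ganguli [7]. For Bayesian denoisers with a prescribed restricted observation, they place the memorization transition where its mutual information equals $\log N$. We optimize over adaptive observations and over all encodings of the data.

Definition 2.2 is the asymmetric communication model of Miltersen et al. [12]. For Hamming near-neighbor search, Andoni, Indyk and Pătraşcu [13] determined the order of the communication, which parallels our bound for uniform noise. Sharp exponents were known for one or two probes [14, 15]. Dubiner [17] and Willems [22] gave information-theoretic tradeoffs for bucketing schemes on random data, and Section 4.1 is such a scheme. Theorem 3.1 gives the sharp constant for every channel and any number of rounds. Its proof combines a corruption argument in the style of Razborov [18] with hypercontractivity [8, 11].

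Andoni and Razenshteyn [16] reduced worst-case to random data for Euclidean and Hamming search. Theorem 3.3 is a counterpart for general channels and random queries. Its decorrelation step adapts the pinning argument of [19].

## 7 Conclusion

When a denoiser can read only part of what it has stored, the GEXIT area exceeds the entropy by an explicit amount. That amount is set by the relation between mutual information and the strong data-processing constant along the path. A good noise path makes a reliable address available before it has revealed much information. Masking does this with the best possible exponent. The same criterion can be applied to other channels and embeddings before any training.

## A Deferred Proofs

**Conventions.** All maps are assumed measurable. We use the Donsker–Varadhan inequality $D(Q\|P)\ge\mathbb E_Qf-\log\mathbb E_Pe^f$ throughout.

**(C1) Channel regularity.** For each $x$ and each full-support $\nu$, the map $t\mapsto D(W_t(\cdot\mid x)\|\nu W_t)$ is continuously differentiable. It tends to $-\log\nu(x)$ as $t\downarrow0$ and to $0$ as $t\uparrow1$.

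**(C2) Read coordinates.** The denoisers in Appendices A.4 and A.5 read $o(n)$ coordinates of $Y$ in expectation, and output the uniform prior at those coordinates. The decision to read coordinate $i$ is made before $Y_i$ is seen, so $\nu_i$ does not depend on $Y_i$. These coordinates contribute $o(1)$ per token.

### A.1 Proof of Lemma 2.1

As an infimum of linear functions, $G_t$ is upper semicontinuous. Since $\ell_t\ge0$,
$$
\mu'\ge(1-\delta)\mu\quad\Longrightarrow\quad G_t(\mu')\ge(1-\delta)G_t(\mu).\tag{4}
$$
This gives lower semicontinuity.

For full-support $\mu$ and $\nu$,
$$
\sum_x\mu(x)D(W_t(\cdot\mid x)\|\nu W_t)=I(\mu,W_t)+D(\mu W_t\|\nu W_t).
$$
The last term is nonincreasing in $t$ and vanishes when $\nu=\mu$. Hence $G_t(\mu)=-\partial_tI(\mu,W_t)$, which gives the first identity. It extends to all $\mu$ by dominated convergence, since $G_t\le\sum_x\ell_t(x,\mathrm{unif})$. The second identity follows from $\int_0^1\ell_t(x,\nu)\,dt=-\log\nu(x)$. ∎

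### A.2 Two Properties of the Data-Processing Constant

The first lemma is a quantitative form of a theorem of Ahlswede and Gács [8]. We include a proof that covers continuous outputs.

**Lemma A.1.** Let $(C,Y)$ consist of $n$ i.i.d. pairs with input law $\pi$ and channel $V$, and put $s=s(\pi,V)$. Suppose that $p\ge2$ and $\kappa_ps\le p$. Then, for every $g\ge0$ and every event $A$,
$$
\mathbb E\big[g(C)\mathbf 1_A(Y)\big]\le\big(\mathbb E\,g(C)^p\big)^{1/p}\,\Pr(Y\in A)^{1-\kappa_ps/p}.
$$

*Proof.* Start with $n=1$, and put $\alpha=1/(p-1)$. Let $Q$ be any law of $(C,Y)$ with $D(Q\|P_{CY})<\infty$, and let $Q_C$ and $Q_Y$ be its marginals. Put $\tilde Q=\int P_{C\mid Y=y}\,Q_Y(dy)$ and $L=\tilde Q/\pi$. Donsker–Varadhan with $f=\alpha\log L$ gives
$$
D(Q_C\|\pi)=D(Q_C\|\tilde Q)+\mathbb E_Q\log L\le p\,D(Q_C\|\tilde Q)+\alpha^{-1}\log\mathbb E_\pi L^{1+\alpha}.
$$
The last term is at most $\mathbb E_\pi F(L)$, where
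$$
F(u)=\alpha^{-1}\big[u^{1+\alpha}-1-(1+\alpha)(u-1)\big].
$$
We have $F(1)=F'(1)=0$, and $F''(u)\le\kappa_p/u$ for $u\le1/\pi_{\min}$. Thus $F(u)\le\kappa_p(u\log u-u+1)$ on that range, and
$$
\mathbb E_\pi F(L)\le\kappa_pD(\tilde Q\|\pi)\le\kappa_ps\,D(Q_Y\|P_Y).
$$
Data processing gives $D(Q_C\|\tilde Q)\le D(Q\|P_{CY})-D(Q_Y\|P_Y)$. Therefore
$$
D(Q_C\|P_C)+(p-\kappa_ps)\,D(Q_Y\|P_Y)\le p\,D(Q\|P_{CY}).\tag{5}
$$

For general $n$, apply (5) to the law of $(C_i,Y_i)$ given the earlier pairs, and sum over $i$. The chain rule identifies the right side. By convexity, the two sums on the left are at least the divergences of the two marginals. So (5) holds for every $n$.

Finally, let $dQ=T^{-1}g(C)\mathbf 1_A(Y)\,dP_{CY}$, where the normalizer $T$ may be assumed positive. Then
$$
\begin{aligned}
D(Q\|P_{CY})&=\mathbb E_Q\log g-\log T,\\
D(Q_C\|P_C)&\ge p\,\mathbb E_Q\log g-\log\mathbb E\,g^p,\\
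D(Q_Y\|P_Y)&\ge-\log\Pr(Y\in A).
\end{aligned}
$$
Substituting these into (5) proves the lemma. ∎

The second lemma combines the characterization of $s$ in [9] with a coding theorem.

**Lemma A.2.** If $s(\pi,V)>\theta$, there are integers $b\ge1$ and $k\ge2$ and a map $\varphi:\mathcal Y^b\to\{1,\dots,k\}$ such that $I(C^b;\varphi(Y^b))>\theta\log k$ when $C^b\sim\pi^{\otimes b}$.

*Proof.* Choose $Q_Y$ whose divergence ratio exceeds $\theta$. Replace its density $f=dQ_Y/dP_Y$ by its conditional expectation on a fine finite partition. This does not increase $D(Q_Y\|P_Y)$ and changes $Q_C$ arbitrarily little. We may therefore assume that $Y$ takes finitely many values.

Let $U=1$ with probability $\epsilon f(Y)$, and let $U=0$ otherwise. Then
$$
I(C;U)\ge\epsilon D(Q_C\|\pi),\qquad I(Y;U)=\epsilon D(Q_Y\|P_Y)+O(\epsilon^2).
$$
So $I(C;U)>\theta I(Y;U)$ for small $\epsilon$.

We now use the following result of [10]. For a finite Markov chain $C-Y-U$, any $\delta>0$ and all large $b$, there is a map $\varphi$ with at most $e^{b(I(Y;U)+\delta)}$ values and $I(C^b;\varphi(Y^b))\ge b(I(C;U)-\delta)$. Taking $\delta$ small finishes the proof. ∎

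### A.3 Proof of Theorem 3.1

Condition on the seed. For each possible route $r$, let $Z_r$ be the answers that the memory would give along $r$. This is a function of the dataset with at most $2^w$ values. Put $a_{r,z}=\Pr(Z_r=z)$.

Let $A_{r,z}$ be the set of inputs on which the front end follows $r$ when it receives the answers $z$. For each dataset, the sets $A_{r,Z_r}$ partition the input space. Write $P_C=\pi^{\otimes n}$ and $P_Y=(\pi V_t)^{\otimes n}$. Then
$$
\sum_{r,z}a_{r,z}P_Y(A_{r,z})=1,\qquad\sum_{r,z}a_{r,z}\le e^B.\tag{6}
$$

Let $\mu_{r,z}$ be the law of $c^J$ given $Z_r=z$. Under $P$, the outcome $(c,x,dy,r,z)$ has probability
$$
a_{r,z}\,\mu_{r,z}(c)\,K^{\otimes n}(x\mid c)\,W_t^{\otimes n}(dy\mid x)\,\mathbf 1_{A_{r,z}}(y).
$$
Under $P_0$, the same formula holds with $P_C$ in place of $\mu_{r,z}$. Put $g_{r,z}=(1-\mu_{r,z}/P_C)_+\in[0,1]$. Computing total variation as the mass of $(P_0-P)_+$ gives
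$$
\mathrm{TV}(P,P_0)=\sum_{r,z}a_{r,z}\,\mathbb E\big[g_{r,z}(C)\mathbf 1_{A_{r,z}}(Y)\big],\tag{7}
$$
where the expectation is over $n$ i.i.d. pairs.

The terms with $a_{r,z}<2^{-w}e^{-B}/N$ contribute at most $1/N$. Consider any other term. Conditioning the dataset on $Z_r=z$ moves its law by divergence $\log(1/a_{r,z})$. The templates were independent, so superadditivity and convexity of divergence give
$$
N\,D(\mu_{r,z}\|P_C)\le\log(1/a_{r,z})\le w+B+\log N .
$$
Since $u\log u-u+1\ge(1-u)_+^2/2$, it follows that
$$
\mathbb E\,g_{r,z}^p\le\mathbb E\,g_{r,z}^2\le\delta:=\frac{2(w+B+\log N)}N .
$$
By Lemma A.1, Hölder's inequality and (6), the remaining terms of (7) sum to at most
$$
\delta^{1/p}\sum_{r,z}a_{r,z}P_Y(A_{r,z})^{1-\kappa_ps/p}\le\delta^{1/p}e^{\kappa_psB/p}.\qquad∎
$$

### A.4 Proof of Theorem 3.2

**Lower bound.** Fix $t>\tau$, and choose $p$ so large that $\kappa_ps(\pi,V_t)<\min(\theta,p)$. Since $\theta B=\log(N/w)$, Theorem 3.1 gives $\mathrm{TV}(P,P_0)\to0$, uniformly over $i$ and over denoisers.

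Under $P_0$, the token $X_i$ has law $\pi K$ and is independent of $\nu_i$. Hence, under $P$,
$$
\mathbb E\,\big\|P_{X_i\mid\nu_i}-\pi K\big\|_1\le4\,\mathrm{TV}(P,P_0).\tag{8}
$$
Also $\mathbb E\,\ell_t(X_i,\nu_i)\ge\mathbb E\,G_t(P_{X_i\mid\nu_i})$. Continuity of $G_t$ now gives $\liminf\mathbb E\,\mathrm{Ex}(t)\ge\Gamma_t(\pi)$. The bound follows from $\mathrm{Ex}\ge0$, Fatou's lemma, (1) and (2).

**A selection step.** Both upper bounds end by choosing a template from a list. Put each unread coordinate into a set $S$ independently with probability $\epsilon_n=\sqrt{(\log N)/n}$. Choose the listed template $\hat c$ with the largest likelihood given $Y_S$.

Let $z(a,a')$ be the Bhattacharyya coefficient of rows $a$ and $a'$ of the channel. Condition on the dataset, on $C$ and on everything read so far. By the Bhattacharyya bound, a template $c$ has likelihood at least that of $C$ with probability at most
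$$
\prod_{i\text{ unread}}\big(1-\epsilon_n(1-z(C_i,c_i))\big).\tag{9}
$$
Note that $\epsilon_n\to0$ and $n\epsilon_n/\log N\to\infty$.

**Upper bound.** Suppose first that $\tau>0$, and fix $t_0\in(0,\tau)$. Apply Lemma A.2 to $V_{t_0}$, and put $I=I(C^b;\varphi(Y^b))$. Choose $\eta\in(0,\omega/2)$ with $\beta I/\log k>1-\omega+2\eta$.

The front end applies $\varphi$ to $\lfloor B/\log k\rfloor$ fixed disjoint blocks and sends the result $r$. The memory returns the templates $c$ with
$$
\Pr(r\mid c)\ge N^{1-\omega+2\eta}\Pr(r),
$$
up to a maximum of $N^{\omega-\eta}$ templates. Here $\Pr(r)$ is computed under $\pi^{\otimes n}$. The answer fits in $w$ bits, because $n=N^{o(1)}$.

The true template qualifies with probability $1-o(1)$, by the law of large numbers. Every other template is independent of $r$. By Markov's inequality, the expected number of others that qualify is at most $N^{\omega-2\eta}$. Thus the returned list contains $C$ with probability $1-o(1)$.

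Now apply the selection step. Since $s(\pi,V_{t_0})>0$, the rows of $V_{t_0}$ are not all equal. The mean of (9) over independent $C$ and $c$ is therefore $e^{-\Omega(n\epsilon_n)}$. A union bound gives $\hat c=C$ with probability $1-o(1)$.

Write $\mu^\epsilon=(1-\epsilon)\mu+\epsilon\cdot\mathrm{unif}$. The denoiser is defined as follows.

- For $t\le t_0$, it degrades $Y$ to level $t_0$, decodes as above, and outputs $\nu_i=(K_{\hat c_i})^\epsilon$.
- For $t>t_0$, it outputs $(\pi K)^\epsilon$.

The law of $(X_i,\nu_i)$ is the same for all $t\le t_0$, and a decoding failure costs at most $\log(q/\epsilon)$ per token after integration. Lemma 2.1 and (2) give
$$
\int_0^1\mathbb E\,\mathrm{Ex}(t)\,dt\le I(\pi,V_{t_0})+2\log\frac1{1-\epsilon}+o(1).
$$
Let $\epsilon\to0$ and $t_0\uparrow\tau$. If $\tau=0$, output $(\pi K)^\epsilon$ at all levels. ∎

### A.5 Proof of Theorem 3.3

If $s(\pi,V_t)<\theta$, apply the lower bound of Appendix A.4 to $\pi$-random datasets on the support of $\pi$. The average of $\mathrm{Ex}(t)$, and hence its maximum, is at least $\Gamma_t(\pi)-o(1)$. This proves the lower bound. That bound is monotone in $\theta$, and the upper bound is at most its right limit. So they differ for at most countably many $\theta$.

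For the upper bound, drop the subscript $t$. Fix $\epsilon>0$, and put
$$
\bar\Gamma=\sup\{\Gamma(\pi):s(\pi,V)\le\theta\},\qquad\Pi=\{\pi:\Gamma(\pi)\ge\bar\Gamma+\epsilon\}.
$$
The set $\Pi$ is compact, and $s(\pi,V)>\theta$ on it. Constants below may depend on $\epsilon$, $\omega$, $\beta$ and the channels, but not on $n$, $N$ or the dataset.

**Step 1: finitely many quantizers.** The vectors $(V(A\mid c))_c$, over all events $A$, span $\mathbb R^{\mathcal C}$. So there is a finite-valued map $\psi$ such that the channel matrix $V'$ from $C$ to $\psi(Y)$ has independent rows.

Lemma A.2 gives a quantizer for each $\pi\in\Pi$. By continuity, its strict inequality holds with a uniform margin for all independent letters whose laws lie in a neighborhood of $\pi$. Cover $\Pi$ by finitely many such neighborhoods $O_1,\dots,O_A$.

Concatenate many copies of each quantizer on disjoint coordinates, and prepend $\psi$ of one further coordinate. This gives a common $k$, a number $\theta'>\theta$ and maps $\varphi_a:\mathcal Y^{b_a}\to\{1,\dots,k\}$ with two properties:

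- (Q1) The value $\varphi_a(y)$ determines $\psi(y_1)$.
- (Q2) If the input letters are independent with laws in $O_a$, then $I(C^{b_a};\varphi_a(Y^{b_a}))\ge\theta'\log k$.

**Step 2: the queries.** There are at most $m=\lfloor B/\log k\rfloor$ rounds. Let $\mathcal F_j$ be generated by the coordinates chosen and the messages sent in the first $j$ rounds. Let $\pi_i^j$ be the law of $C_i$ given $\mathcal F_j$, which the memory can compute.

If fewer than $\epsilon n$ of these laws lie in $\Pi$, the procedure *stops*. Otherwise, since only $O(\log N)$ coordinates have been read, there is an index $a$ for which
$$
T=\{i\text{ unread}:\pi_i^j\in O_a\}
$$
has at least $\epsilon n/(2A)$ elements. The memory announces $a$ and $T$. The seed selects a uniformly random ordered tuple $S_j$ of $b_a$ distinct elements of $T$. The front end sends $U_j=\varphi_a(Y_{S_j})$.

After padding, there are at most $k^m\le e^B$ routes. Given $\mathcal F_j$ and $J$, the pairs $(X_i,Y_i)$ at unread coordinates still have their original independent laws.

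**Step 3: correlations are small in most rounds.** Let $\Sigma_{ii'}$ be the covariance matrix, given $\mathcal F_j$, between the indicator vectors of $C_i$ and $C_{i'}$. Put
$$
\sigma_j^2=\frac1{|T|^2}\sum_{i,i'\in T}\|\Sigma_{ii'}\|_F^2,
$$
and set $\sigma_j=0$ after stopping.

Suppose that $S_j$ begins with $i'$. The covariance between the indicator vectors of $C_i$ and $\psi(Y_{i'})$ is $\Sigma_{ii'}V'$. By (Q1), it equals the covariance between $\pi_i^{j+1}$ and the indicator vector of $\psi(Y_{i'})$. Jensen's inequality gives
$$
\|\Sigma_{ii'}V'\|_F^2\le\mathbb E\big[\|\pi_i^{j+1}-\pi_i^j\|^2\,\big|\,\mathcal F_j,S_j\big].
$$
Since $V'$ has independent rows, the left side is at least $c\|\Sigma_{ii'}\|_F^2$ for a constant $c>0$. Averaging over $S_j$ and summing over $i$ yields
$$
c\,|T|\,\sigma_j^2\le\sum_{i=1}^n\mathbb E\big[\|\pi_i^{j+1}-\pi_i^j\|^2\,\big|\,\mathcal F_j\big].
$$
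Each $\pi_i^j$ is a martingale in the simplex, so its expected squared increments sum to at most $1$. Hence $\sum_j\mathbb E\,\sigma_j^2=O(1)$. By Hölder's inequality,
$$
\sum_{j<m}\mathbb E\,\sigma_j^{1/4}=O(m^{7/8}).\tag{10}
$$

The block matrix $(\Sigma_{ii'})_{i,i'\in T}$ has operator norm at most $|T|\sigma_j$. This has two consequences, conditionally on $\mathcal F_j$.

(a) Let $\hat\pi$ be the empirical distribution of $(C_i)_{i\in T}$, and let $\bar\pi$ be its mean. Then $\mathbb E\|\hat\pi-\bar\pi\|^2\le|\mathcal C|\sigma_j$.

(b) For every event $E$,
$$
\frac1{|T|}\sum_{i\in T}\sum_{c\in\mathcal C}\mathrm{Cov}(\mathbf 1_E,\mathbf 1_{\{C_i=c\}})^2\le\sigma_j .
$$
Add the elements of $S_j$ one at a time, and apply this bound to the events that specify the earlier letters. The expected total variation between the law of $C_{S_j}$ and the product of its marginals is then $O(\sqrt{\sigma_j})$.

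**Step 4: the true template gains weight.** By Bayes' rule, round $j$ increases the log posterior probability of the true index by $\xi_j-\zeta_j$, where
$$
\xi_j=-\log\Pr(U_j\mid\mathcal F_j,S_j),\qquad\zeta_j=-\log\Pr(U_j\mid\mathcal F_j,S_j,J).
$$
Let $h_j$ and $h_j'$ be the averages over $S_j$ of $H(U_j)$ and $H(U_j\mid C_{S_j})$, computed as if the letters were independent with laws $\pi_i^j$. By (Q2), $h_j-h_j'\ge\theta'\log k$. Set all four quantities to zero after stopping.

Entropy on a finite alphabet is $\frac12$-Hölder continuous, so (b) gives
$$
\mathbb E[\xi_j\mid\mathcal F_j]=h_j+O(\sigma_j^{1/4}).
$$
Up to $O(1/n)$, the quantity $\mathbb E[\zeta_j\mid\mathcal F_j,J]$ is the mean of the bounded function $c\mapsto H(U_j\mid C_{S_j}=c)$ under $\hat\pi^{\otimes b_a}$. Likewise, $h_j'$ is its mean under $\bar\pi^{\otimes b_a}$. So
$$
\mathbb E[\zeta_j\mid\mathcal F_j,J]=h_j'+O\big(\|\hat\pi-\bar\pi\|+1/n\big).
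$$
By (a) and (10), the absolute errors in these two displays sum to $o(m)$ in expectation.

Each of $\xi_j$ and $\zeta_j$ is a surprisal on $k$ values, so it has a bounded conditional second moment in its own filtration. The two centered sums are therefore martingales with variance $O(m)$.

Choose $0<\eta<\min\{\omega,(\theta'-\theta)\beta\}$. With probability $1-o(1)$, either the procedure stops or the true index has final posterior probability at least
$$
N^{-1}e^{\theta'B-o(\log N)}\ge N^{-\omega+\eta}.\tag{11}
$$

**Step 5: the output.** By compactness and continuity of $G$, there is a finite set of priors that contains, for every $\mu$, a prior with expected loss at most $G(\mu)+\epsilon$. We use only these priors and the uniform one, so all losses are bounded.

If the procedure stops in round $j$, the memory returns the prior suited to $\pi_i^jK$ for each $i$. Given $\mathcal F_j$, an unread token has expected excess at most $\Gamma(\pi_i^j)+\epsilon$. The average is at most $\bar\Gamma+2\epsilon+\epsilon\max\Gamma$.

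Otherwise the memory returns all templates whose posterior probability is at least $N^{-\omega+\eta}$. There are at most $N^{\omega-\eta}$ of them, so all answers together fit in $w$ bits. By (11), the probability of reaching this case with a list that misses $C$ is $o(1)$.

The front end then applies the selection step. The rows of $V$ are distinct. So, for each fixed $\delta>0$, the bound (9) is $e^{-\Omega(n\epsilon_n)}$ for every template at Hamming distance at least $\delta n$ from $C$. A union bound shows that $\hat c$ has $o(n)$ wrong letters in expectation. At a correct letter, the prior suited to $K_{\hat c_i}$ has excess at most $\epsilon$.

Thus $\mathrm{Ex}(t)\le\bar\Gamma+2\epsilon+\epsilon\max\Gamma+o(1)$, uniformly over datasets. Let $\epsilon\to0$. ∎

### A.6 Proof of Proposition 3.4

**Every path.** Put $I=I(\pi,W_t)$. Since $I$ is continuous in $t$, it suffices to show that $I\le\theta^2q^{-2-1/\theta}/25$ implies $s\le\theta$.

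Take $Q_Y$ with $\delta=D(Q_C\|\pi)>0$. Put $E=\{c:Q_C(c)>1/q\}$ and
$$
F(y)=\frac{\Pr(C\in E\mid Y=y)-\pi(E)}{1-1/q},\qquad u=\mathbb E_QF=\frac{\mathrm{TV}(Q_C,\pi)}{1-1/q}.
$$
Then $F\le1$ and $\mathbb E_PF=0$. Pinsker's inequality gives $\mathbb E_PF^2\le2I$.

The bound $x\log x\le(x-1)_+\frac{q\log q}{q-1}$ on $[0,q]$ gives $\delta\le u\log q$. The bound $D\le\chi^2$ gives $\delta\le2qu^2$. Hence $a=\delta/(\theta u)+u$ satisfies $a\le3qu/\theta$ and $e^a\le e\,q^{1/\theta}$.

Since $e^{aF}\le1+aF+a^2F^2e^a/2$, Donsker–Varadhan gives
$$
D(Q_Y\|P_Y)\ge au-Ia^2e^a\ge\frac\delta\theta+u^2\Big(1-\frac{9e\,I\,q^{2+1/\theta}}{\theta^2}\Big)\ge\frac\delta\theta .
$$

**Masking.** For any $\pi$, let $Q_Y$ be the point mass at a revealed symbol $a$ with $0<\pi(a)<1$. This gives
$$
s(\pi,W_t)\ge\frac{\log(1/\pi(a))}{\log(1/(\lambda\pi(a)))}.\tag{12}
$$
For uniform $\pi$, the right side exceeds $\theta$ when $\lambda>q^{1-1/\theta}$. Since $I=\lambda\log q$, the upper bound on $\Delta$ follows.

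For $q=2$ and $\lambda=1/2$, write $Y=(C+C')/2$, with $C$ and $C'$ independent uniform signs. Extend $Q_Y$ to $(C,C')$ by the backward channel. Symmetry and superadditivity give
$$
2D(Q_C\|\pi)\le D(Q_{CC'}\|\pi^{\otimes2})=D(Q_Y\|P_Y).
$$
So $s\le1/2$, which gives equality at $\theta=1/2$.

**Every dataset.** Any $\pi$ other than a point mass has a symbol with $0<\pi(a)\le1/2$. By (12), $s(\pi,W_t)>\theta$ at any level with reveal probability $\lambda_0>2^{1-1/\theta}$. Point masses have $\Gamma_t=0$, so Theorem 3.3 gives vanishing loss at that level.

For $\lambda>\lambda_0$, mask further to reach $\lambda_0$. The loss is the same, since $\ell_t$ does not depend on $t$. For $\lambda<\lambda_0$, output the uniform prior. The area per token is at most $\lambda_0\log q+o(1)$. ∎

### A.7 Proofs of Propositions 3.5 and 3.6

For a sign with mean $u$, the divergence from the uniform law is
$$
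d(u)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)},\qquad\frac{u^2}2\le d(u)\le u^2\log2 .
$$

**Uniform channel.** Here $Q_C=\lambda Q_Y+(1-\lambda)\pi$. Convexity gives $s\le\lambda$, and a point mass gives $s\ge I/\log q$. Together with $I\ge\lambda\log q-\log2$, these prove the first claim. For $q=2$, the series gives $s=\sup_ud(\lambda u)/d(u)=\lambda^2$, so $\Delta=d(\sqrt\theta)$.

For general $q$, Pinsker's inequality and $D\le\chi^2$ give $s\le2q\lambda^2$ and $I\ge\lambda^2/2$. Hence $\Delta\ge\theta/(4q)$.

**Gaussian diffusion.** The channel is a product of $\log_2q$ binary channels. Mutual information adds over the factors. The constant $s$ is unchanged: apply the product form of (5) to $Q=Q_YP_{C\mid Y}$ and let $p\to\infty$. So it suffices to treat $q=2$.

The posterior mean $\mathsf m=\tanh(\sqrt\rho\,Y)$ is symmetric, and $|\mathsf m|\le\sqrt\rho\,|Y|$. Hence
$$
\mathbb E\,e^{a\mathsf m}\le\cosh(a\rho)\,e^{a^2\rho/2}\le e^{a^2(\rho+\rho^2)/2}.
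$$
With $u=\mathbb E_Q\mathsf m$, Donsker–Varadhan gives $D(Q_Y\|P_Y)\ge u^2/(2\rho+2\rho^2)$. Thus $s\le3\rho$ for $\rho\le1$. Since $I=\rho/2+o(\rho)$, the lower bound follows.

For the upper bound, take $dQ_Y=(1+\epsilon\mathsf m)\,dP_Y$ and let $\epsilon\to0$. This gives
$$
s\ge\mathbb E\,\mathsf m^2\ge\frac{\mathbb E\,d(\mathsf m)}{\log2}=\frac I{\log2}.\qquad∎
$$

### A.8 Proof of Proposition 3.7

**Masking.** We use the halving algorithm [20]. The memory keeps a list of candidates, initially the whole dataset, and returns their coordinatewise majority word.

The front end scans from left to right and reports each revealed position at which the current word is wrong. After a report, the memory deletes the candidates that agree with the current word at that position, and returns the new majority word.

Each report removes at least half of the candidates, and the true template survives. So $k=\lfloor\log_2N\rfloor$ reports suffice, and we allow no more. This gives $B\le k\log(n+1)$, and the answers total at most $(k+1)n\le w$ bits.

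The guess for token $i$ comes from the word in force when the scan reaches $i$, so it depends only on earlier coordinates. A wrong guess triggers a report with probability $\lambda$. The expected number of wrong guesses is therefore at most $k/\lambda$.

Give each guess probability $1-\epsilon_\lambda$, where $\epsilon_\lambda=\min\{1/2,k/(\lambda n)\}$. Then
$$
\mathrm{Area}\le n\int_0^1h(\epsilon_\lambda)\,d\lambda=O(k\log^2n).
$$

**Uniform and Gaussian noise.** Put $s_0=(\log n)/(8B)\le1/8$. By Appendix A.7, there is a level $t_0$ with $s(\pi,W_{t_0})\le s_0$ and $I(\pi,W_{t_0})=\Omega(s_0)$.

Apply Theorem 3.1 with $p=2$, so that $\kappa_2=4$. It gives $\mathrm{TV}(P,P_0)=O(n^{-1/4})$ uniformly for $t\ge t_0$. By (4) and (8), the expected loss per token at each such level is at least $(1-o(1))G_t(\pi)$. Lemma 2.1 now gives
$$
\mathbb E\,\mathrm{Area}\ge(1-o(1))\,n\,I(\pi,W_{t_0})=\Omega\Big(\frac{n\log n}B\Big).\qquad∎
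$$
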